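\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asmp}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}

\title{Worst-case convergence rate of Coordinate Ascent Variational Inference under Talagrand and Poincar\'e inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lavenant and Zanella proved that random scan Coordinate Ascent Variational Inference with $K$ blocks reaches accuracy $\epsilon$ in $O(K\kappa\log(1/\epsilon))$ updates on strongly log-concave targets with condition number $\kappa$. We show that this fails when $\kappa$ is defined through a log-Sobolev or Talagrand inequality, even for smooth log-concave targets, and we determine what replaces it. The answer depends on the divergence $F^*$ between the mean-field approximation and the target. Over targets with $F^*\le D$, where $D\ge 2\log\kappa$, reducing the gap from $9\epsilon$ to $\epsilon$ takes $\Theta(K\kappa D/\epsilon)$ updates in the worst case, down to $\epsilon=e^{-\Theta(\kappa D)}$. The optimal geometric rate is $e^{-\Theta(\kappa D)}/K$. Under a Poincar\'e inequality, which every log-concave target satisfies, the same holds with $D^2$ in place of $D$. The lower bounds apply to every order of the updates, and the upper bounds are dimension-free.
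\end{abstract}

\noindent\textbf{Keywords.} Mean field approximation, Block coordinate ascent, Functional inequalities, Optimal transport, Lower bounds, Iteration complexity.

\section{Introduction}

Let $\pi\propto e^{-U}$ be a probability density on $\sX=\R^{d_1}\times\dots\times\R^{d_K}$, and write $F(q)=\KL(q\|\pi)$. A mean-field approximation of $\pi$ is a minimizer $q^*$ of $F$ among product distributions $q=q_1\otimes\dots\otimes q_K$. We set
\[
F^*=F(q^*),\qquad \bar F(q)=F(q)-F^*,
\]
so that $F^*$ is the approximation error and $\bar F$ the optimization error. Coordinate Ascent Variational Inference (CAVI, see \cite{BKM17}) picks an index $k=k_n$ at iteration $n$ and replaces the $k$-th factor by the best possible one:
\begin{equation}\label{eq:cavi}
q^{(n+1)}_k(x_k)\propto\exp\Big(-\int U(x_k,x_{-k})\,q^{(n)}_{-k}(dx_{-k})\Big),\qquad q^{(n+1)}_{-k}=q^{(n)}_{-k}.
\end{equation}
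The sequence $(k_n)$ is called the scan. In the random scan version (RS-CAVI) the indices are independent and uniform on $\{1,\dots,K\}$.

\paragraph{Convergence of CAVI without strong log-concavity}
Suppose that $U$ is $\alpha$-strongly convex and $L$-smooth, and let $\kappa=L/\alpha$. By the results of Lavenant and Zanella \cite{LZ24} and of Arnese and Lacker \cite{AL24} respectively, RS-CAVI and every product distribution $q$ satisfy
\begin{equation}\label{eq:known}
\E[\bar F(q^{(n)})]\le\Big(1-\frac1{K\kappa}\Big)^n\bar F(q^{(0)}),
\qquad
\frac\alpha2W_2^2(q,q^*)\le\bar F(q).
\end{equation}
If $U$ is only convex, \cite{LZ24} gives the bound $2KR^2/(n+2K)$, where $R$ controls the distance from the iterates to $q^*$. Their remark ``Control on $R$'' raises two points. It asserts that the second inequality in \eqref{eq:known} extends to targets satisfying a Talagrand inequality. It also leaves open whether their estimate on the iterates, which bounds second moments by a multiple of $1+F(q^{(0)})^2$, is tight.

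The first point agrees with experience in sampling, where a log-Sobolev inequality can often replace strong convexity \cite{VW19}. We show that CAVI behaves differently. Both inequalities in \eqref{eq:known} do survive under a Talagrand inequality, but their constants deteriorate by a factor exponential in $\kappa F^*$, and this loss cannot be avoided. Since $F^*$ can be proportional to the dimension, CAVI can need exponentially many updates to approach $q^*$ on a log-concave target that is easy to sample from. On the second point, we show that the quadratic dependence is tight.

The reason is that a functional inequality says little about a region of probability $e^{-F^*}$ under $\pi$, and $q^*$ may live in such a region. In our examples the entropy of many variables pushes $\pi$ to a place where $U$ is curved. The mean-field approximation underestimates the variance of these variables, does not feel the push, and stays in a long and almost flat valley. For the upper bound we show that nothing worse can happen: up to polynomial factors, translations are the flattest directions of $F$, and their curvature can be bounded by a change of measure.

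\paragraph{Related works}
The random scan analysis under strong log-concavity has been extended to non-uniform scans in \cite{P26}. The results of \cite{BPY23,CCP26} do not need log-concavity. They assume a weak interaction between the blocks, which in \cite{CCP26} is measured against functional inequalities for the factors of a fixed point. Here the inequality is assumed for $\pi$, and the interaction may be strong. Lower bounds for RS-CAVI on Gaussian targets are in \cite{GPZ23}, where slow convergence is also tied to a poor approximation. Gaussian targets cannot display the effect studied here, since their Poincar\'e and strong convexity constants coincide. Curvature placed in the tail of the variational distribution is used in \cite{PJC26} to prove query lower bounds for Gaussian variational inference. For the Gibbs sampler, the analogue of the rate in \eqref{eq:known} is in \cite{ALZ24}, and mixing bounds under functional inequalities are in \cite{GDK25}. Our proofs rely on theorems of E.~Milman \cite{M09,M10}, Cordero-Erausquin \cite{CE17} and Liu \cite{L20}.

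\bigskip
\noindent Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:background} collects the tools, and Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs.

\section{Main results}\label{sec:main}

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

\begin{asmp}\label{ass}
The potential $U$ is convex and $\nabla U$ is $L$-Lipschitz. For some $\alpha\in(0,L]$, the target satisfies either the Talagrand or the Poincar\'e inequality:
\begin{align}
\frac\alpha2W_2^2(\nu,\pi)&\le\KL(\nu\|\pi)&&\text{for every distribution }\nu,\tag{T}\\
\alpha\,\mathrm{Var}_\pi(f)&\le\int|\nabla f|^2\,d\pi&&\text{for every smooth }f.\tag{P}
\end{align}
We set $\kappa=L/\alpha$. We also set $p=1$ in case (T) and $p=2$ in case (P).
\end{asmp}

Strong convexity of $U$ implies the log-Sobolev inequality $2\alpha\,\KL(\nu\|\pi)\le\int|\nabla\log(d\nu/d\pi)|^2d\nu$, which implies (T), which implies (P), all with the same $\alpha$ \cite{OV00,BGL14}. Every log-concave target satisfies (P) for some $\alpha>0$ \cite{B99}.

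Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\kappa_0>0$ with the following property. Let $p\in\{1,2\}$, $K\ge2$, $\kappa\ge\kappa_0$, $D\ge2\log\kappa$ and
\begin{equation}\label{eq:range}
e^{-c\kappa D^p}\le\epsilon\le cD.
\end{equation}
There is a target with $K$ blocks, each of dimension at most $D$, which satisfies $F^*\le D$ and Assumption~\ref{ass} with this $p$, $L=1$ and $\alpha=1/\kappa$. If $p=1$, it also satisfies the log-Sobolev inequality with constant $\alpha$. Moreover, there is a log-concave initialization with $\bar F(q^{(0)})\le9\epsilon$ such that, for every scan,
\[
\bar F(q^{(n)})>\epsilon\quad\text{and}\quad W_2^2(q^{(n)},q^*)\ge c\kappa D^p
\qquad\text{for all } 0\le n\le c\,\frac{K\kappa D^p}{\epsilon}.
\]
\end{theorem}

The next theorem shows that the number of updates and the range of $\epsilon$ above are both of the right order. Call a product distribution $q$ \emph{admissible} if $F(q)<\infty$ and, in case (P), $q$ is log-concave. CAVI preserves admissibility, and its iterates are log-concave as soon as every factor has been updated.

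\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and run RS-CAVI from an admissible $q^{(0)}$. Write $\Delta=\bar F(q^{(0)})$ and $\tau_\epsilon=\min\{n:\bar F(q^{(n)})\le\epsilon\}$, and let
\[
\Gamma=C\kappa^4\exp\big(C\kappa F^*(1+F^*)^{p-1}\big).
\]
\begin{enumerate}
\item[(a)] For $0<\epsilon\le\Delta$,
\[
\E[\tau_\epsilon]\le
\begin{cases}
8K\kappa\,\big(1+\log(\Delta/\epsilon)+4F^*/\epsilon\big)&\text{in case (T)},\\[2pt]
CK\kappa\,\big(\Delta+(1+F^*)^2/\epsilon\big)&\text{in case (P)}.
\end{cases}
\]
\item[(b)] Every admissible $q$ satisfies $L\,W_2^2(q,q^*)\le\Gamma\,\bar F(q)\,(1+\bar F(q))^{p-1}$.
\item[(c)] For every $n\ge0$,
\[
\E[\bar F(q^{(n)})]\le\Big(1-\frac{1}{2K\Gamma(1+\Delta)^{p-1}}\Big)^n\Delta .
\]
\end{enumerate}
\end{theorem}

Comparing the two theorems gives the worst-case behavior. For the second statement below, apply Theorem~\ref{thm:lower} with $\epsilon=e^{-c\kappa D^p}$, increasing $\kappa_0$ if necessary.

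\begin{corollary}\label{cor}
Fix $p,K,\kappa,D$ as in Theorem~\ref{thm:lower}. Consider all targets with $K$ blocks that satisfy $F^*\le D$ and Assumption~\ref{ass} with these $p$ and $\kappa$, and all admissible initializations.
\begin{enumerate}
\item[(a)] For $\epsilon$ in the range \eqref{eq:range}, the supremum of $\E[\tau_\epsilon]$ subject to $\Delta\le9\epsilon$ lies between $cK\kappa D^p/\epsilon$ and $CK\kappa D^p/\epsilon$.
\item[(b)] The best $\lambda$ such that $\E[\bar F(q^{(n)})]\le(1-\lambda/K)^n\Delta$ for all $n$ whenever $\Delta\le1$ satisfies
\[
e^{-C\kappa D^p}\le\lambda\le e^{-c\kappa D^p}.
\]
So does the best $\lambda$ such that $\lambda L\,W_2^2(q,q^*)\le\bar F(q)$ for all admissible $q$ with $\bar F(q)\le1$.
\end{enumerate}
\end{corollary}

\begin{remark}[What a Talagrand inequality gives]
In case (T) there are three phases. RS-CAVI has the speed of the strongly log-concave case, up to a constant, until the gap is of order $F^*$. The worst-case gap then decays like $K\kappa F^*/n$. Geometric decay is guaranteed to resume only once the gap is exponentially small in $\kappa F^*$. Theorem~\ref{thm:upper}(b) proves the assertion of \cite{LZ24} in qualitative form, while Corollary~\ref{cor}(b) shows that its constant cannot depend on $\alpha$, $L$ and $K$ alone. The theorems of \cite{LZ24} do not depend on that assertion.
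\end{remark}

\begin{remark}[Tightness of the bound on $R$]
By Lemma~\ref{lm:dist} below, admissible iterates satisfy $L\,W_2^2(q^{(n)},q^*)\le C\kappa(1+F(q^{(0)}))^2$ with a universal $C$. Theorem~\ref{thm:lower} with $p=2$ shows that this is sharp. The square is needed even for a fixed target. On $\R^K$, take $w=K^{-1/2}\sum_kx_k$ and $U(x)=\frac12(|x|^2-w^2)+\sqrt{1+w^2}$. Start from the standard Gaussian, translated along the diagonal so that $w$ has a large mean $m$. Then $F(q^{(0)})=m+O(1)$, and by Lemma~\ref{lm:speed} the mean of $w$ stays above $m/2$ during $cKm$ updates.
\end{remark}

\begin{remark}[Scope]
The proof of Theorem~\ref{thm:upper}(a) only needs block smoothness, as in \cite{LZ24}, whereas (b) and (c) use global smoothness. The lower bound also has a version with scalar blocks, see Remark~\ref{rm:scalar}. We do not determine the constant in the exponent of Corollary~\ref{cor}(b), and we make no optimality claim for $D<2\log\kappa$.
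\end{remark}

\section{Background results and notation}\label{sec:background}

After a dilation we may assume $L=1$, so that $\alpha=1/\kappa$ and $\kappa\ge1$. We write $\nu(f)=\int f\,d\nu$ and $H(\nu)=\int\nu\log\nu$, and we use $F(\nu)=\KL(\nu\|\pi)$ also when $\nu$ is not a product. Bounds on Hessians are understood almost everywhere.

\paragraph{CAVI updates}
If $F(q)<\infty$ and $q_k^+$ is the factor produced from $q$ by \eqref{eq:cavi}, then
\begin{equation}\label{eq:chain}
F(\nu,q_{-k})=F(q_k^+,q_{-k})+\KL(\nu\|q_k^+)\qquad\text{for every distribution $\nu$ on }\R^{d_k}.
\end{equation}
A minimizer $q^*$ exists because the sublevel sets of $F$ are weakly compact. By \eqref{eq:chain} we have $q_k^*\propto e^{-V_k}$, where $V_k=\int U\,dq^*_{-k}$ is convex and $1$-smooth. In particular $q^*$ is log-concave, and $X\sim q^*$ satisfies
\begin{equation}\label{eq:stat}
\E[\nabla_kU(X)\mid X_k]=\nabla V_k(X_k),\qquad\E[\nabla V_k(X_k)]=0.
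\end{equation}
We also use the one-step estimate of \cite[Lemma 4.1 and proof of Lemma 4.2]{LZ24}. If $U$ is convex and $1$-smooth in each block and $q^{(n)}$ has finite second moments, then RS-CAVI satisfies, for all $t\in[0,1]$,
\begin{equation}\label{eq:onestep}
\E[\bar F(q^{(n+1)})\mid q^{(n)}]\le\Big(1-\frac tK\Big)\bar F(q^{(n)})+\frac{t^2}{2K}W_2^2(q^{(n)},q^*).
\end{equation}

\paragraph{Concentration for log-concave measures}
A $\gamma$-strongly log-concave distribution satisfies (T) and (P) with constant $\gamma$. Under it, a $1$-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-\gamma r^2/2}$ \cite{BGL14}.

In the other direction, E.~Milman proved that for log-concave measures concentration implies functional inequalities, with no loss in the dimension. Let $\mu$ be log-concave. Let $\mathfrak h(\mu)$ be its Cheeger constant, that is, the best constant in $\mathfrak h\,\mu(|f-\mu(f)|)\le\mu(|\nabla f|)$.
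\begin{enumerate}
\item[(M1)] Suppose that for each $1$-Lipschitz $f$ there is a number $m_f$ with $\mu(|f-m_f|)\le\rho$. Then $\mathfrak h(\mu)\ge c/\rho$, and $\mu$ satisfies (P) with constant $c/\rho^2$ \cite{M09}.
\item[(M2)] Let $\zeta\ge1$. Suppose that for each $1$-Lipschitz $f$ there is a number $m_f$ with $\mu\{|f-m_f|\ge r\}\le e^{\zeta-r^2/\rho^2}$ for all $r\ge0$. Then $\mu$ satisfies the log-Sobolev inequality, hence (T), with constant $c/(\zeta\rho^2)$ \cite{M10}.
\end{enumerate}
In (M2), the general case follows from the case $\zeta=1$, because $\min(1,e^{\zeta-u})\le e^{1-u/\zeta}$.

\paragraph{Transport inequalities}
Let $\sN(u)=\min(|u|^2,|u|)$, and note that $\sN(u+u')\le4\sN(u)+4\sN(u')$. Cordero-Erausquin \cite{CE17} proved the following transport inequality with a remainder term. Let $\mu\propto e^{-V}$ with $V$ convex and $C^1$, and let $\nu$ have the same mean as $\mu$. Then there is a coupling of $X\sim\mu$ and $Y\sim\nu$ such that
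\begin{equation}\label{eq:CE}
\E\big[V(Y)-V(X)-\nabla V(X)\cdot(Y-X)\big]+c\,\E\,\sN\big(\mathfrak h(\mu)(Y-X)\big)\le\KL(\nu\|\mu).
\end{equation}
Finally, if $\mu$ satisfies (P) with constant $\gamma$, then by \cite{L20} every $\nu\ll\mu$ satisfies
\begin{equation}\label{eq:Liu}
W_2^2(\nu,\mu)\le\frac2\gamma\,\mathrm{Var}_\mu\Big(\frac{d\nu}{d\mu}\Big).
\end{equation}

\section{Proof of the lower bound}\label{sec:lower}

We first bound how far CAVI can move when the initial gap is small. This is the only step that involves the dynamics.

\begin{lemma}\label{lm:speed}
Suppose that $U$ is $\frac12$-strongly convex in each block. Let $y$ be a linear function with $|\nabla_ky|\le a/\sqrt K$ for all $k$. Then, for every scan,
\[
|q^{(n)}(y)-q^{(0)}(y)|\le2a\sqrt{n\bar F(q^{(0)})/K}.
\]
\end{lemma}

\begin{proof}
Let $r_j$ be the distance by which update $j$ moves the mean of the updated factor. The new factor is $\frac12$-strongly log-concave. By \eqref{eq:chain} and the Talagrand inequality for this factor, the update decreases $F$ by at least $r_j^2/4$. Hence $\sum_jr_j^2\le4\bar F(q^{(0)})$. The mean of $y$ changes in total by at most $aK^{-1/2}\sum_{j<n}r_j$, and we conclude by Cauchy--Schwarz.
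\end{proof}

It remains to build a target that satisfies the functional inequality and whose mean-field objective has a long flat valley.

\paragraph{The potential}
Fix an integer $N\ge144$ and $\theta\in(0,1]$. Set
\[
\ell=N^{p/2},\qquad\sigma=N/\ell,\qquad\text{so that}\quad1\le\sigma\le\sqrt N\le\ell.
\]
Define three functions on $\R$ by
\[
h(u)=\int_0^u\min(r_+,1)\,dr,\qquad
\omega(u)=\tfrac12(|u|-\ell)_+^2,\qquad
\chi(u)=-\log\int_\R e^{-r^2/2-(r-u)_+^2/2}\,dr.
\]
Differentiation gives $\chi'<0$ and $\chi''\le1$, and $\chi$ is convex by Pr\'ekopa's theorem. Let $\beta=\min\{1,-\chi'(2)/4\}$, a positive universal constant. For $(y,t,s)\in\R\times\R\times\R^N$ let $\Phi=\Phi_0+\psi$, where
\begin{align*}
\Phi_0(y,t,s)&=\frac\theta2y^2+\beta\sigma t+\omega(t)+\frac12\sum_{i=1}^N\Big(s_i^2+(s_i-t/\ell)_+^2\Big),\\
\psi(y,t)&=\beta\sigma^2\,h\Big(\frac{\sqrt{\sigma^2+y^2}-\sigma+t-\ell/4}{\sigma}\Big)+\omega(y).
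\end{align*}
Every term is convex, and $\nabla^2\Phi_0\preceq3I$, $\nabla^2\psi\preceq4I$. Since $h(u)\le u_+^2/2$, we also have
\begin{equation}\label{eq:flat}
0\le\psi(y,t)\le\big(|y|+t_+-\ell/4\big)_+^2.
\end{equation}

\begin{lemma}\label{lm:FI}
There is a universal $c_0\in(0,1]$ such that $\mu\propto e^{-\Phi}$ satisfies the log-Sobolev inequality with constant $c_0$ if $p=1$, and the Poincar\'e inequality with constant $c_0$ if $p=2$.
\end{lemma}

\begin{proof}
The marginal of $z=(y,t)$ has the convex, coercive and $C$-smooth potential
\[
\Xi(y,t)=\frac\theta2y^2+\psi(y,t)+\beta\sigma t+\omega(t)+N\chi(t/\ell).
\]
It is even in $y$, so it has a minimizer $z_0=(0,t_0)$. At $t=\ell+\beta\sigma\le2\ell$ we have
\[
\partial_t\Xi(0,t)\le3\beta\sigma+\sigma\chi'(2)<0.
\]
Hence $t_0>\ell+\beta\sigma$.

On the disk of radius $\beta\sigma$ around $z_0$ we have $t>\ell$ and $|y|\le\sigma$. There $\omega''(t)=1$, and the argument of $h$ in $\psi$ is at least $3/4$. Thus $\nabla^2\psi\succeq\frac34\,2^{-3/2}\beta\,\mathrm{diag}(1,0)$, and $\Xi$ is $\frac\beta4$-strongly convex on the disk. Writing $r=|z-z_0|$, convexity along rays gives
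\begin{equation}\label{eq:growth}
\Xi(z)-\Xi(z_0)\ge\frac\beta8\,r\min(r,\beta\sigma)\qquad\text{for all }z\in\R^2.
\end{equation}

If $p=1$ then $\sigma=\ell$, and \eqref{eq:growth} gives $\Xi(z)-\Xi(z_0)\ge cr^2$ for $r\le8\ell$. For $r\ge8\ell$ we use that $\Xi-\omega(y)-\omega(t)$ is convex and that $\omega''=1$ outside an interval of length $2\ell$. This gives
\[
\Xi(z)-\Xi(z_0)\ge\tfrac12\big(\max(|y|,|t-t_0|)-2\ell\big)^2\ge r^2/10.
\]
By smoothness, $\int e^{\Xi(z_0)-\Xi}\ge c$. So the density of $z$ is at most $Ce^{-cr^2}$ if $p=1$. If $p=2$, it is at most $Ce^{-cr}$ by \eqref{eq:growth}.

Since $\Phi-|s|^2/2$ is convex, the marginal of $s$ is $1$-strongly log-concave by Pr\'ekopa's theorem. If $f$ is $1$-Lipschitz, then $f(z_0,s)$ has Gaussian tails around its mean, and $|f(z,s)-f(z_0,s)|\le|z-z_0|$. Hence the log-concave measure $\mu$ satisfies the hypothesis of (M2) if $p=1$, and that of (M1) if $p=2$, with universal parameters.
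\end{proof}

\paragraph{The target}
Let $b=\beta/4$, $a\in(0,b]$ and $A=\mathrm{diag}(a,a,b,\dots,b)$, a matrix of size $N+2$. For $x_1,\dots,x_K\in\R^{N+2}$ put
\[
w=\frac1{\sqrt K}\sum_{k=1}^Kx_k,\qquad(y,t,s)=Aw,\qquad U(x)=\frac12\big(|x|^2-|w|^2\big)+\Phi(Aw).
\]
From now on $y$, $t$ and $s$ are these linear functions of $x$. Define $U_0$ in the same way from $\Phi_0$. The quadratic term makes both $U$ and $U_0$ strongly convex in each block, with constant $1-1/K\ge\frac12$.

\begin{lemma}\label{lm:target}
The potential $U$ is convex and $1$-smooth, and $\pi\propto e^{-U}$ satisfies the inequality of Lemma~\ref{lm:FI} with constant $c_0a^2$. Moreover $F^*\le\log(1/a^2)+C_1N$ for a universal $C_1\ge1$.
\end{lemma}

\begin{proof}
Complete $w$ to orthonormal coordinates $(w,w^\perp)$ on $\sX$. Then $U=\frac12|w^\perp|^2+\Phi(Aw)$, which is convex, and $1$-smooth since $7b^2\le1$. Under $\pi$, the vector $w^\perp$ is standard Gaussian and independent of $w$. The law of $w$ is the image of $\mu$ by $A^{-1}$, whose norm is $1/a$. The functional inequality follows by tensorization.

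To bound $F^*$, evaluate $F$ at the standard Gaussian on $\sX$, which is a product. With $G$ standard Gaussian in $\R^{N+2}$, this gives
\[
F^*\le\E[\Phi(AG)]+\log\int e^{-\Phi}-\frac{N+2}2\log(2\pi e)+\log\frac1{a^2}+N\log\frac1b.
\]
The first term is at most $(N+2)/2$, by smoothness and $\Phi(0)=0$. Next, $\beta\sigma t+\frac12\omega(t)\ge-\sigma\ell-\sigma^2\ge-2N$. Thus $\Phi\ge\frac12|s|^2+\omega(y)+\frac12\omega(t)-2N$, and the second term is at most $CN$.
\end{proof}

Under $\pi$, the variable $t$ concentrates near $t_0>\ell$, where $\psi$ confines $y$. We now show that the mean-field problem hardly sees $\psi$.

\begin{lemma}\label{lm:valley}
Let $y_0=\ell/16$ and $\eta=\exp(-\ell^2/(512a^2))$. Every product distribution $q$ with $F(q)<\infty$ satisfies
\[
\bar F(q)\ge\frac\theta2\,q(y)^2-\frac\eta2 .
\]
There is a log-concave product $q^{(0)}$ with $q^{(0)}(y)=y_0$ and $\bar F(q^{(0)})\le\frac\theta2y_0^2+\frac\eta2$.
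\end{lemma}

\begin{proof}
Write $F(q)=F_0(q)+q(\psi)$. Up to an additive constant, $F_0$ is the mean-field objective for the potential $U_0$. Let $\tilde q$ minimize it among products. By \eqref{eq:chain}, $\tilde q$ is $\frac12$-strongly log-concave.

Adding the same number to the first coordinate of every block changes $y$ and leaves $t$, $s$ and $w^\perp$ fixed. Such a translation preserves products, and it does not change $F_0(q)-\frac\theta2q(y)^2$. Therefore $\tilde q(y)=0$ and
\begin{equation}\label{eq:F0}
F_0(q)\ge F_0(\tilde q)+\frac\theta2\,q(y)^2,
\end{equation}
with equality for these translates of $\tilde q$. Let $q^{(0)}$ be the translate with $q^{(0)}(y)=y_0$.

We claim that $\tilde q(t)<0$. By \eqref{eq:stat} applied to $U_0$ we have $\tilde q(\nabla U_0)=0$, hence $\tilde q(\nabla\Phi_0)=0$. The $s_i$ component of this identity gives $\tilde q(s_i)\le0$. Since $-\omega'(t)\le(-t)_+$, the $t$ component gives
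\[
\beta\sigma\le\tilde q\big((-t)_+\big)+\frac1\ell\sum_{i=1}^N\tilde q\big((s_i-t/\ell)_+\big).
\]
Suppose that $\tilde q(t)\ge0$. Then $-t$ and all the variables $s_i-t/\ell$ have non-positive mean. They are $\sqrt2b$-Lipschitz in $x$, so their standard deviations are at most $2b$, and their positive parts have mean at most $b$. We obtain $\beta\sigma\le b+b\sigma\le\beta\sigma/2$, a contradiction.

Now consider $\xi=|y|+t_+$, which is $\sqrt2a$-Lipschitz in $x$. Under both $\tilde q$ and $q^{(0)}$, its mean is at most $y_0+2\sqrt2a\le\ell/8$, because $a\le\frac14$ and $\ell\ge12$. By \eqref{eq:flat} and Gaussian concentration, the mean of $\psi$ under either distribution is at most
\[
\int_0^\infty2r\exp\Big(-\frac{(\ell/8+r)^2}{8a^2}\Big)dr\le8a^2\eta\le\frac\eta2.
\]
As $\psi\ge0$, it follows that $F_0(\tilde q)\le F^*\le F_0(\tilde q)+\eta/2$. Both statements now follow from \eqref{eq:F0}.
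\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Choose
\[
N=\Big\lfloor\frac D{2C_1}\Big\rfloor,\qquad a^2=\frac1{c_0\kappa},\qquad\theta=\frac{16\epsilon}{y_0^2}.
\]
For $\kappa_0$ large we have $a\le b$ and $144\le N\le D-2$. Lemma~\ref{lm:target} gives the required properties of the target, including $F^*\le\log\kappa+D/2\le D$. The quantity $\ell^2/a^2=c_0\kappa N^p$ is comparable to $\kappa D^p$. So, if $c$ in \eqref{eq:range} is small enough, then $\eta\le\epsilon$ and $\theta\le1$.

Lemma~\ref{lm:valley} now gives $\bar F(q^{(0)})\le9\epsilon$ and
\[
\bar F(q)\ge8\epsilon\,\big(q(y)/y_0\big)^2-\epsilon/2.
\]
In particular $|q^*(y)|\le y_0/4$. By Lemma~\ref{lm:speed}, we have $q^{(n)}(y)\ge y_0/2$ for all $n\le Ky_0^2/(144a^2\epsilon)$. For these $n$ we get $\bar F(q^{(n)})\ge3\epsilon/2$. Since $y$ is $a$-Lipschitz, we also get $W_2(q^{(n)},q^*)\ge y_0/(4a)$. It remains to note that $y_0^2/a^2\ge c\kappa D^p$.
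\end{proof}

\begin{remark}[Scalar blocks]\label{rm:scalar}
Replace $Aw$ by $AOw$, where $O$ is orthogonal with a constant positive first row. Then $y$ is $a/\sqrt d$ times the sum of all $d=K(N+2)$ coordinates. The proof applies unchanged to the fully factorized approximation of this target, with $d$ in place of $K$ in Lemma~\ref{lm:speed}. In that setting every scan needs $cd\kappa D^p/\epsilon$ updates.
\end{remark}

\section{Proof of the upper bounds}\label{sec:upper}

We work under Assumption~\ref{ass} with $L=1$, and set
\[
\Lambda(u)=\kappa u(1+u)^{p-1},\qquad\Lambda^*=\Lambda(F^*),\qquad M=\kappa+\Lambda^*.
\]
Note that $\kappa(1+F^*)^p\le2M$ and $M\le\kappa e^{\Lambda^*}$. The first lemma controls distances at large scales, which is all that part (a) needs.

\begin{lemma}\label{lm:dist}
Let $F(\nu)<\infty$.
\begin{enumerate}
\item[(a)] We have $W_1^2(\nu,\pi)\le C_2\Lambda(F(\nu))$ for a universal $C_2$.
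\item[(b)] Suppose that $\nu$ is log-concave, and let $\rho^2=\kappa(1+F(\nu))^p$. Then $\nu$ and its marginals have Cheeger constant at least $c/\rho$ and satisfy (P) with constant $c/\rho^2$. Moreover $W_2(\nu,\pi)\le C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (T), statement (a) follows from $W_1\le W_2$. In case (P), let $f$ be $1$-Lipschitz with $\pi(f)=0$. Exponential integrability under a Poincar\'e inequality \cite[Section 4.4]{BGL14} gives $\log\pi(e^{uf})\le C\kappa u^2$ for $0\le u\le\kappa^{-1/2}$. The variational formula for the entropy then gives $u\,\nu(f)\le F(\nu)+C\kappa u^2$. Taking $u^2=\min(1,F(\nu))/\kappa$ proves (a).

For (b), every $1$-Lipschitz $f$ satisfies $\nu(|f-\pi(f)|)\le\sqrt\kappa+W_1(\nu,\pi)\le C\rho$. So (M1) applies to $\nu$ and to its marginals. Next take a $W_1$-optimal coupling $(X,Y)$ of $\nu$ and $\pi$, and condition it on the event $|X-Y|\le2W_1(\nu,\pi)$, which has probability at least $\frac12$. The new marginals $\nu'$ and $\pi'$ have densities at most $2$ with respect to $\nu$ and $\pi$. By \eqref{eq:Liu}, both $W_2(\nu,\nu')$ and $W_2(\pi,\pi')$ are at most $C\rho$. Finally $W_2(\nu',\pi')\le2W_1(\nu,\pi)\le C\rho$.
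\end{proof}

The next three lemmas describe $F$ near $q^*$. Let $X\sim q^*$ and $V(x)=\sum_kV_k(x_k)$, and define
\[
B(u)=U(X+u)-U(X)-\nabla U(X)\cdot u.
\]
The random function $B$ is convex and satisfies $0\le B(u)\le|u|^2/2$. We begin with translations, the only place where an exponential factor is lost.

\begin{lemma}\label{lm:translation}
Let $\lambda_0=cM^{-2}e^{-C\Lambda^*}$. Then $\E[B(u)]\ge\frac{\lambda_0}2|u|^2$ for every deterministic $u$ with $|u|\le1$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$. Let $q_t$ be the law of $X+te$ and let $\varphi(t)=\bar F(q_t)$. By \eqref{eq:stat}, $\varphi(t)=\E[B(te)]$. Thus $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=q_t(g)$, where $g=e^\top\nabla^2U\,e$ takes values in $[0,1]$.

Let $f_0=2F^*+1/\kappa$ and $T^2=C_2\Lambda(f_0)$, so that $T^2\le C(1+\Lambda^*)$. Since $W_1(q_T,q_{-T})=2T$, one of $q_{\pm T}$ is at $W_1$ distance at least $T$ from $\pi$. By Lemma~\ref{lm:dist}(a), its divergence from $\pi$ is at least $f_0$. Hence $\max(\varphi(T),\varphi(-T))\ge f_0/2$, and there is $t_1\in[-T,T]$ with
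\[
\varphi''(t_1)\ge f_0/T^2\ge c/M.
\]

We transfer this bound to any $t\in[0,1]$. Since $V$ is $1$-smooth, the densities satisfy $q_{t_1}^2/q_t\le e^{(t-t_1)^2}q_{2t_1-t}$ pointwise. By Cauchy--Schwarz and $g^2\le g$,
\[
\varphi''(t_1)^2\le q_t(g^2)\int\frac{q_{t_1}^2}{q_t}\le e^{(T+1)^2}\varphi''(t).
\]
So $\varphi''\ge\lambda_0$ on $[0,1]$, and we integrate twice.
\end{proof}

Call $(X,Y)$ a \emph{product coupling} of $q^*$ and $q$ if the pairs $(X_k,Y_k)$ are independent, with $X_k\sim q_k^*$ and $Y_k\sim q_k$. The remainder in \eqref{eq:CE} charges large displacements only linearly. The next lemma shows that this is enough, because large displacements in different blocks rarely occur together.

\begin{lemma}\label{lm:interaction}
Let $q$ be admissible, let $(X,Y)$ be a product coupling of $q^*$ and $q$, and put $v=Y-X$. If $S=\sum_k\E\,\sN(v_k)\le1$, then $\KL(q\|q^*)\le\bar F(q)+S$.
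\end{lemma}

\begin{proof}
Let $I=U-V$, so that $\KL(q\|q^*)=\bar F(q)-\E[I(X+v)-I(X)]$. As $U$ and $V$ are both convex and $1$-smooth, $\nabla I$ is $1$-Lipschitz. By the definition of $V_k$,
\begin{equation}\label{eq:degenerate}
x_k\mapsto\int I(x_k,x_{-k})\,q^*_{-k}(dx_{-k})\quad\text{is constant for each }k.
\end{equation}
Split $v=v'+v''$ with $v_k'=v_k\mathbf 1_{\{|v_k|\le1\}}$. Put $A_1=(\E|v'|^2)^{1/2}$ and $A_2=\sum_k\E|v_k''|$, so that $S=A_1^2+A_2$.

For the small part we have
\[
|I(X+v)-I(X+v'')-\nabla I(X)\cdot v'|\le\tfrac12|v'|^2+|v'||v''|\le\tfrac12|v'|^2+\sum_k|v_k''|\,|v'_{-k}|,
\]
where the last step uses that $v_k'=0$ whenever $v_k''\ne0$. By independence, the right side has mean at most $\frac12A_1^2+A_1A_2$. Also $\E[\nabla I(X)\cdot v']=0$ by \eqref{eq:degenerate}.

For the large part, regard each $v_k''$ as a vector of $\sX$ and add these vectors one at a time. Using $|I(x+u+u')-I(x+u)-I(x+u')+I(x)|\le|u||u'|$, we get
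\[
\Big|I(X+v'')-I(X)-\sum_k\big(I(X+v_k'')-I(X)\big)\Big|\le\sum_{j<k}|v_j''|\,|v_k''|.
\]
Each term of the sum on the left has mean zero by \eqref{eq:degenerate}. The right side has mean at most $\frac12A_2^2$. Altogether, since $A_2\le1$,
\[
|\E[I(X+v)-I(X)]|\le\tfrac12(A_1+A_2)^2\le A_1^2+A_2^2\le S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:T2star}
If $q$ is admissible, $\bar F(q)\le1$ and $\KL(q\|q^*)\le2$, then $W_2^2(q,q^*)\le CM\,\KL(q\|q^*)$.
\end{lemma}

\begin{proof}
\emph{Case (T).} Let $f$ be a $1$-Lipschitz function of $x_k$. For $r\ge0$, let $\nu$ be $q_k^*$ conditioned on $E=\{f\ge\pi(f)+r\}$, assuming $q_k^*(E)>0$. By (T) and \eqref{eq:chain},
\[
r^2\le2\kappa F(\nu,q^*_{-k})=2\kappa\big(F^*-\log q_k^*(E)\big).
\]
Applying this to $\pm f$ gives the hypothesis of (M2) with $\zeta=1+F^*$ and $\rho^2=2\kappa$. So each $q_k^*$ satisfies (T) with constant $c/M$, and we sum over $k$.

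\emph{Case (P).} By Lemma~\ref{lm:dist}(b), both $q$ and $q^*$ satisfy (P) with constant $c/M$. Let $\nu=\sqrt{qq^*}/Z$, where $Z=\int\sqrt{qq^*}\ge e^{-\KL(q\|q^*)/2}$ by Jensen's inequality. Then
\[
\mathrm{Var}_q\Big(\frac{d\nu}{dq}\Big)=\mathrm{Var}_{q^*}\Big(\frac{d\nu}{dq^*}\Big)\le Z^{-2}-1\le C\,\KL(q\|q^*)
\]
if $q$ is positive everywhere. In general the same upper bound holds for each of the two variances. We conclude by \eqref{eq:Liu} and the triangle inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
For an admissible $q$ write $\delta=\bar F(q)$. The triangle inequality through $\pi$, together with (T) or Lemma~\ref{lm:dist}(b), gives
\begin{equation}\label{eq:coarse}
W_2^2(q,q^*)\le\Omega(\delta):=
\begin{cases}
4\kappa(\delta+2F^*)&\text{in case (T)},\\
C\kappa\big((1+F^*)^2+\delta^2\big)&\text{in case (P)}.
\end{cases}
\end{equation}
We take $C\ge1$, so that $\Omega(\delta)\ge\delta$.

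\emph{For (a).} Let $\delta_n=\bar F(q^{(n)})$ and $\phi(u)=u^2/(2K\Omega(u))$, which is increasing. Choosing $t=\delta_n/\Omega(\delta_n)$ in \eqref{eq:onestep} gives $\E[\delta_{n+1}\mid q^{(n)}]\le\delta_n-\phi(\delta_n)$. We now use a standard drift argument. The function
\[
J(u)=\int_0^u\frac{dr}{\phi(\max(r,\epsilon))}
\]
is non-negative, increasing and concave. Hence $\E[J(\delta_{n+1})\mid q^{(n)}]\le J(\delta_n)-1$ whenever $\delta_n>\epsilon$. By optional stopping,
\[
\E[\tau_\epsilon]\le J(\Delta)=\frac{2K\Omega(\epsilon)}\epsilon+2K\int_\epsilon^\Delta\frac{\Omega(u)}{u^2}\,du,
\]
and evaluating the integral gives both bounds.

\emph{For (b).} Let $m=(m_1,\dots,m_K)$ be the mean of $q$ minus the mean of $q^*$. Apply \eqref{eq:CE} to $q_k^*$ and to $q_k$ translated by $-m_k$, and then translate back. Doing this independently for each $k$ gives a product coupling $(X,Y)$ of $q^*$ and $q$. Put $v=Y-X$ and $z=v-m$. Lemma~\ref{lm:dist}(b) gives $\mathfrak h(q_k^*)\ge c/\sqrt M$. Since $H$ is translation invariant and $\E[\nabla V_k(X_k)]=0$, inequality \eqref{eq:CE} yields
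\[
\frac cM\,\E\,\sN(z_k)\le H(q_k)-H(q_k^*)+\E[\nabla V_k(X_k)\cdot v_k].
\]
By \eqref{eq:stat} and independence, the right sides add up to $\delta-\E[B(v)]$. Therefore
\begin{equation}\label{eq:shape}
\E[B(v)]\le\delta,\qquad\sum_k\E\,\sN(z_k)\le CM\delta.
\end{equation}

Next we bound $m$. Let $r=\min(1,1/|m|)$. Convexity of $B$ gives
\[
2B(rm/2)\le B(rv)+B(-rz)\le B(v)+\tfrac12|z|^2.
\]
We also have $2B(rm/2)\le\frac14$. Hence
\[
2B(rm/2)\le B(v)+\tfrac12\min(|z|^2,1)\le B(v)+\tfrac12\sum_k\sN(z_k).
\]
Taking expectations and using Lemma~\ref{lm:translation} and \eqref{eq:shape}, we find $\min(|m|^2,1)\le CM\delta/\lambda_0$.

Set $\delta_*=c\lambda_0/M\le1$ with $c$ small enough, and suppose first that $\delta\le\delta_*$. Then $|m|<1$ and
\[
\sum_k\E\,\sN(v_k)\le4|m|^2+4\sum_k\E\,\sN(z_k)\le\delta/\delta_*\le1.
\]
Lemma~\ref{lm:interaction} gives $\KL(q\|q^*)\le2\delta/\delta_*\le2$, and Lemma~\ref{lm:T2star} gives $W_2^2(q,q^*)\le CM\delta/\delta_*$. If instead $\delta>\delta_*$, then \eqref{eq:coarse} gives
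\[
W_2^2(q,q^*)\le CM(1+\delta)^p\le\frac{CM}{\delta_*}\,\delta(1+\delta)^{p-1}.
\]
Since $M/\delta_*\le CM^4e^{C\Lambda^*}$ and $M\le\kappa e^{\Lambda^*}$, this proves (b), and we may take $\Gamma\ge1$.

\emph{For (c).} The gap never increases, so (b) gives $W_2^2(q^{(n)},q^*)\le\Gamma'\delta_n$ with $\Gamma'=\Gamma(1+\Delta)^{p-1}$. Taking $t=1/\Gamma'$ in \eqref{eq:onestep} gives $\E[\delta_{n+1}\mid q^{(n)}]\le(1-1/(2K\Gamma'))\delta_n$, and we iterate.
\end{proof}

\end{document}
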